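\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bbN}{\mathbb N}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\dl}{\lozenge_l}
\newcommand{\dr}{\lozenge_r}
\newcommand{\len}[1]{\mathsf{len}_{#1}}
\newcommand{\X}{\mathsf X}
\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}
\newcommand{\sh}[1]{\langle #1\rangle}
\newcommand{\Mis}{\mathit{Mis}}
\newcommand{\Hd}{\mathit{Hd}}
\newcommand{\Fr}{\mathit{Fr}}
\newcommand{\ins}{\mathit{in}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\qin}{q_{\mathit{init}}}
\newcommand{\qfin}{q_{\mathit{fin}}}

\title{A Dichotomy for Length Constraints in MPNL over the Integers}
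\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric Propositional Neighborhood Logic (MPNL) is an interval temporal logic that can compare the length of an interval with a constant. Its satisfiability problem is EXPSPACE-complete over finite linear orders, the naturals, and the integers. In this paper, we determine which further constraints on lengths it can afford. For a set $S$ of natural numbers, let MPNL$[S]$ be the extension of MPNL with the constraint ``the length of the current interval belongs to $S$''. We prove that, over each of the three classes of orders, MPNL$[S]$ is decidable if and only if $S$ is ultimately periodic, in which case it is EXPSPACE-complete. No assumption is made on the growth, density, or computability of $S$. Undecidability already holds for the future fragment, with atomic propositions on point-intervals only. As a consequence, the same criterion characterizes the decidability of two-variable first-order logic on words with order, successor, and the predicate $y-x\in S$.
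\end{abstract}

\section{Introduction}

In an interval temporal logic, a formula describes a stretch of time, and modalities move from one stretch to another. The standard example is the logic HS of Halpern and Shoham~\cite{HS91}, whose modalities cover Allen's relations between intervals~\cite{Allen83}. HS is undecidable over the usual time lines, and much of the research on it looks for the most expressive languages that remain decidable.

A central one is Propositional Neighborhood Logic (PNL), which can only move to an adjacent interval~\cite{GMS03}. PNL corresponds to two-variable first-order logic over linear orders, and it is decidable~\cite{BGMS09}. Its metric extension MPNL, due to Bresolin et al.~\cite{BDGMS13}, can also compare the length of the current interval with a constant. Bresolin, Montanari, Sala, and Sciavicco proved that MPNL is EXPSPACE-complete over finite linear orders, the naturals, and the integers~\cite{BMSS11}. Several extensions have been examined one at a time. For instance, an equivalence relation on points preserves decidability over finite orders~\cite{MPS16}, whereas variables and binders for lengths destroy it~\cite{DGS11}.

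These results leave open a basic question about metric interval logics: \emph{which properties of lengths can be allowed?} A property of lengths is a set $S\subseteq\bbN$, and MPNL provides the finite and the cofinite ones. Work on related formalisms suggests conflicting answers. Congruences are harmless in discrete real-time logics~\cite{AH93}. Many non-periodic sets, such as the powers of two or the Thue--Morse set, can be added to monadic second-order logic (MSO) over $(\bbN,<)$ as properties of \emph{positions} without losing decidability~\cite{ER66,CT02}. On the other hand, dynamic logic becomes undecidable when the \emph{number of steps} of a program can be required to be a power of two or to lie in a Fibonacci-like sequence~\cite{HP84,HSi96}.

The closest general result is due to B\`es~\cite{Bes13}. Answering a question of Courcelle, he showed that MSO over finite linear orders is undecidable with the predicate $|X|\in S$ whenever $S$ is not ultimately periodic. His argument rests on the fact that two sets have the same size if no padding set separates them with respect to $S$. Nothing of this kind is available in MPNL, which has no quantifiers over sets and cannot even refer to the points that lie between the endpoints of an interval.

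In this paper, we answer the question for every set $S$. Over finite linear orders, the naturals, and the integers, \emph{the extension of MPNL with the constraint ``the length belongs to $S$'' is decidable if and only if $S$ is ultimately periodic}. In the decidable case, the new constraint can be eliminated in polynomial time by means of fresh atomic propositions. In this sense, MPNL already contains every length constraint that is compatible with decidability. The lower bound only needs the future part of unary temporal logic, and so it applies to two-variable logic on words. It strengthens the above result of B\`es from full MSO to two first-order variables, and from sizes of sets to lengths of intervals.

The main obstacle is that, with two variables, a marked point can never be forgotten. A formula can ask whether \emph{some} earlier marked point lies at a distance in $S$, but it cannot direct the question to the most recent one. If $S$ has long gaps, as the squares and the primes do, old marks can be hidden in the gaps. The Thue--Morse set and the sets $\{\lfloor n\theta\rfloor : n\in\bbN\}$, with $\theta>1$ irrational, offer no such hiding place. For sets of this kind, we use the Auslander--Ellis theorem of topological dynamics to place the old marks so that they are all seen in the same way. A new mark can then subsume the old ones. This yields registers that can be incremented and compared, which is enough to simulate a counter machine.

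The logic is defined in Section~\ref{sec:logic}, and Section~\ref{sec:spec} sets up the language in which our reductions are written. Section~\ref{sec:dec} deals with ultimately periodic sets. The other sets fall into two classes, which are treated in Sections~\ref{sec:weak} and~\ref{sec:strong}. Section~\ref{sec:dich} puts the cases together and transfers the result to first-order logic.

\section{The logic MPNL$[S]$}\label{sec:logic}

Throughout the paper, $S$ is a subset of $\bbN=\{0,1,\dots\}$ and $s:\bbN\to\{0,1\}$ is its characteristic sequence. The set $S$ is \emph{ultimately periodic} if there is $m\ge1$ such that $s(i+m)=s(i)$ for all large enough $i$. The formulae of MPNL$[S]$ are
\[
\varphi ::= \len{<k}\mid \len{S}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\dl\varphi\mid\dr\varphi ,
\]
where $p$ is an atomic proposition and $k\in\bbN$ is written in binary. MPNL is the fragment without $\len S$.

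A \emph{domain} $D$ is $\bbZ$, $\bbN$, or a non-empty finite prefix of $\bbN$. An \emph{interval} is a pair $[x,y]$ of points of $D$ with $x\le y$. A \emph{model} $M$ consists of a domain and of a set $V(p)$ of intervals for each $p$. Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $M,[x,y]\Vdash p$ iff $[x,y]\in V(p)$;
\item $M,[x,y]\Vdash\len{<k}$ iff $y-x<k$;
\item $M,[x,y]\Vdash\len{S}$ iff $y-x\in S$;
\item $M,[x,y]\Vdash\dl\varphi$ iff $M,[z,x]\Vdash\varphi$ for some $z\le x$;
\item $M,[x,y]\Vdash\dr\varphi$ iff $M,[y,z]\Vdash\varphi$ for some $z\ge y$.
\end{itemize}
We write $\pi$ for $\len{<1}$, $\len{=1}$ for $\len{<2}\wedge\neg\pi$, and $\Box_l,\Box_r$ for the dual modalities. The formula $[G]\varphi=\Box_l\Box_l\Box_r\Box_r\varphi$ states that $\varphi$ holds on all intervals. A formula is \emph{satisfiable} if it holds on some interval of some model. We consider satisfiability over finite domains, over $\bbN$, and over $\bbZ$, and we call these \emph{the three classes}. The set $S$ is always fixed, and it is not part of the input.

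\begin{theorem}[\cite{BMSS11}, with the lower bound from \cite{BGMS09b}]\label{thm:mpnl}
Over each of the three classes, satisfiability of MPNL is EXPSPACE-complete.
\end{theorem}

Our lower bounds use a small point-based fragment. The \emph{future unary temporal logic} UTL$[S]$ has the formulae
\[
\alpha::=p\mid\neg\alpha\mid\alpha\vee\alpha\mid\X\alpha\mid\F_0\alpha\mid\F_1\alpha ,
\]
which are evaluated at the points of a domain labeled with atomic propositions. The formula $\X\alpha$ holds at $y$ if $y+1\in D$ and $\alpha$ holds at $y+1$. The formula $\F_b\alpha$ holds at $y$ if $\alpha$ holds at some $z\ge y$ with $s(z-y)=b$. We put $\F\alpha=\F_0\alpha\vee\F_1\alpha$ and $\G\alpha=\neg\F\neg\alpha$. Consider the translation that commutes with Boolean connectives and satisfies
\begin{align*}
p^*&=\dr(\pi\wedge p), & (\X\alpha)^*&=\dr(\len{=1}\wedge\alpha^*),\\
(\F_1\alpha)^*&=\dr(\len S\wedge\alpha^*), & (\F_0\alpha)^*&=\dr(\neg\len S\wedge\alpha^*).
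\end{align*}
If each point $z$ is labeled with the propositions true on $[z,z]$, then $\alpha^*$ holds on $[x,y]$ iff $\alpha$ holds at $y$. Thus UTL$[S]$ is a fragment of MPNL$[S]$ which does not use $\dl$, uses no constant greater than $2$, and reads atomic propositions on point-intervals only.

\section{Tracks, shadows, and specifications}\label{sec:spec}

We now introduce a convenient way of describing UTL$[S]$ formulae. A \emph{segment} is a set $\{0,\dots,N\}$, whose elements are called \emph{positions}. A \emph{track} is a set $P$ of positions, and we also write $P(x)\in\{0,1\}$ for its characteristic function.

\begin{definition}
For $b\in\{0,1\}$, the \emph{$b$-shadow} of a track $P$ is the track
\[
\sh bP=\{y\le N : s(y-x)=b\text{ for some }x\in P\text{ with }x\le y\}.
\]
\end{definition}

\begin{definition}
A \emph{specification} is an MSO formula $\Phi$ over the signature $\{<\}$ whose free variables are set variables $P_i,Q_i^0,Q_i^1$, for $1\le i\le r$. An \emph{$S$-solution} of $\Phi$ is a segment with tracks $P_1,\dots,P_r$ that satisfies $\Phi$ when each $Q_i^b$ is interpreted as $\sh bP_i$.
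\end{definition}

A specification may thus impose any regular condition, but it has access to $S$ only through the shadows of a fixed finite list of tracks. It cannot take the shadow of a quantified set. We shall freely take shadows of definable tracks, such as $P_1\cap P_2$ or $\{0\}$, since finitely many of them can be added to the list together with their definitions.

\begin{proposition}\label{prop:spec}
From a specification $\Phi$ one can compute a UTL$[S]$ formula $\alpha_\Phi$ such that, over each of the three classes, $\alpha_\Phi$ is satisfiable iff $\Phi$ has an $S$-solution.
\end{proposition}

\begin{proof}
A segment with $3r$ tracks is a word whose letters are sets of track names. By the B\"uchi--Elgot--Trakhtenbrot theorem (see~\cite{Thomas97}), the words that satisfy $\Phi$ form an effectively regular language. Take a complete deterministic automaton for the \emph{reversal} of this language. We use an atomic proposition for each track name, one for each state, and a further one, $\ins$. The formula $\alpha_\Phi$ is the conjunction of the following three parts.
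\begin{enumerate}
\item $\ins\wedge\G(\neg\ins\to\G\neg\ins)\wedge\F(\ins\wedge\neg\X\,\ins)$.
\item A formula, built with $\G$ and $\X$, that describes an accepting run. The current point carries the initial state, and every $\ins$-point carries exactly one state. If the state and the letter of an $\ins$-point lead to the state $q$, then that point satisfies $\X\,\ins\to\X q$, and it satisfies $\X\,\ins$ unless $q$ is accepting.
\item $\G\bigl(\ins\to(Q_i^b\leftrightarrow\F_b(\ins\wedge P_i))\bigr)$, for all $i$ and $b$.
\end{enumerate}
Suppose that $\alpha_\Phi$ holds at $y_0$. By part 1, the $\ins$-points from $y_0$ on form a finite set $\{y_0,\dots,y_0+N\}$. Identify the position $x$ with the point $y_0+N-x$. This reverses the order and preserves distances. Part 2 then says that $\Phi$ holds, and part 3 says that $Q_i^b=\sh bP_i$. Conversely, an $S$-solution written backwards on $\{0,\dots,N\}$ satisfies $\alpha_\Phi$ at $0$. It still does so if the domain is extended to $\bbN$ or $\bbZ$ with unlabeled points.
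\end{proof}

We reduce from the halting problem for \emph{two-counter machines}. Such a machine $\cC$ has finitely many states, including two distinct ones $\qin$ and $\qfin$, and finitely many transitions $(q,\mathit{op},q')$. Here $q$ is the \emph{source}, $q'$ is the \emph{target}, and $\mathit{op}$ is one of $\inc_c$, $\dec_c$, $\zero_c$, for $c\in\{1,2\}$. A configuration is a triple $(q,\kappa_1,\kappa_2)$ with $\kappa_1,\kappa_2\in\bbN$. The operation $\inc_c$ adds $1$ to $\kappa_c$. The operation $\dec_c$ is enabled if $\kappa_c>0$, and it subtracts $1$. The operation $\zero_c$ is enabled if $\kappa_c=0$, and it leaves the counters unchanged. The machine \emph{halts} if some run from $(\qin,0,0)$ reaches $\qfin$. Halting is $\Sigma^0_1$-complete~\cite{Minsky67}.

\section{Decidability for ultimately periodic sets}\label{sec:dec}

The positive half of the dichotomy follows quickly from Theorem~\ref{thm:mpnl}. A \emph{modular constraint} is an atom that holds on $[x,y]$ iff $y-x\equiv r\pmod m$, where $0\le r<m$ are written in binary.

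\begin{lemma}\label{lem:mod}
An MPNL formula with modular constraints can be transformed in polynomial time into an MPNL formula that is satisfiable over exactly the same domains.
\end{lemma}

\begin{proof}
We treat each modular constraint separately. Take fresh propositions $p_1,\dots,p_h$, where $h$ is the number of bits of $m$. Let $\nu(x)$ be the number whose bits are their values on $[x,x]$. On an interval $[x,y]$, the formulae $\dl(\pi\wedge p_i)$ and $\dr(\pi\wedge p_i)$ give the bits of $\nu(x)$ and $\nu(y)$. Build a Boolean circuit of polynomial size that reads these bits and has two outputs. The first tests whether $\nu(y)-\nu(x)\equiv1\pmod m$, and the second whether $\nu(y)-\nu(x)\equiv r\pmod m$.

Introduce a fresh proposition for each gate. Under $[G]$, state that all gates have their correct values and that $\len{=1}$ implies the first output. These conditions can be met on any domain, by taking $\nu(x)=x\bmod m$. They imply $\nu(y)-\nu(x)\equiv y-x\pmod m$ for all $x\le y$. Hence, once they are added as a conjunct, the modular constraint can be replaced by the second output.
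\end{proof}

\begin{theorem}\label{thm:periodic}
If $S$ is ultimately periodic, then satisfiability of MPNL$[S]$ is EXPSPACE-complete over each of the three classes.
\end{theorem}

\begin{proof}
The atom $\len S$ is equivalent to a fixed Boolean combination of modular constraints and constraints $\len{<k}$. Apply Lemma~\ref{lem:mod} and Theorem~\ref{thm:mpnl}.
\end{proof}

\section{Undecidability for weakly periodic sets}\label{sec:weak}

We write $s[i..j]$ for the \emph{factor} $s(i)\cdots s(j)$. It has \emph{period} $m$ if $s(x)=s(x+m)$ whenever $i\le x\le j-m$.

\begin{definition}
Let $S$ be a set that is not ultimately periodic. We call $S$ \emph{weakly periodic} if, for some $m\ge1$, the sequence $s$ has arbitrarily long factors of period $m$. Otherwise, we call it \emph{strongly aperiodic}.
\end{definition}

The squares, the primes, and the powers of two are weakly periodic, with $m=1$. We first show that every weakly periodic set gives access to an infinite set with long gaps.

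\begin{lemma}\label{lem:gaps}
If $S$ is weakly periodic, then there are $m\ge1$, $r<m$, and $b\in\{0,1\}$ such that the set $T=\{z\in\bbN : z\equiv r \pmod m,\ s(z)=b\}$ has the following property:
\begin{equation}\label{eq:gap}
\text{for every $L$, there is $z\in T$ with $z>L$ and $z+1,\dots,z+L\notin T$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $m$ witness weak periodicity, and let $E=\{z : s(z)\ne s(z+m)\}$. This set is infinite, because $S$ is not ultimately periodic, and it misses arbitrarily long intervals. So, for each $L$, there is $z_L\in E$ with $z_L>L$ and $z_L+1,\dots,z_L+L\notin E$. Choose $r$ and $b$ such that $z_L\equiv r\pmod m$ and $s(z_L)=b$ for infinitely many $L$. For such an $L$, we have $z_L\in T$, and $s(z_L+jm)=s(z_L+m)\ne b$ whenever $0<jm\le L$. Thus \eqref{eq:gap} holds for infinitely many $L$, and hence for all $L$.
\end{proof}

Fix such a set $T$, and say that $y$ \emph{sees} $x$ if $x\le y$ and $y-x\in T$. Let $C_i$ be the track of the positions congruent to $i$ modulo $m$. The positions that see some element of a track $P$ form the track
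\[
\bigcup_{i<m}\bigl(C_{i+r}\cap\sh b(P\cap C_i)\bigr),
\]
which is therefore available in specifications.

Property~\eqref{eq:gap} says nothing about the numbers just below $z$, so we only use it to transfer inequalities. To compensate, we keep both a lower and an upper bound on each counter, and we write them in opposite directions. Given a machine $\cC$, the specification $\Phi_\cC$ imposes the following conditions, for $c=1,2$.

\begin{enumerate}
\item[(W1)] The segment contains a non-empty sequence of disjoint \emph{rows}, each made of consecutive positions. Rows are colored alternately $0$ and $1$, and each is labeled with a transition. Each row has a \emph{center}, from which \emph{offsets} are measured. It stores natural numbers $u_c,u'_c,l_c,l'_c$ by means of marks at the offsets $u_c,u'_c,-l_c,-l'_c$. No mark is on the first or the last position of the row.
\item[(W2)] In each row, $u'_c=u_c+\delta_c$ and $l'_c=l_c+\delta_c$, where $\delta_c\in\{-1,0,1\}$ is the effect of its operation on counter $c$. If the operation is $\zero_c$, then $u_c=0$.
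\item[(W3)] The first row has source $\qin$ and $u_c=l_c=0$. The last row has target $\qfin$.
\item[(W4)] The center of each row $R$, except the first, sees the center of some row of the opposite color whose target is the source of $R$.
\item[(W5)] Suppose that the position at offset $t$ in a row $R$ sees the position at offset $t'$ in a row $R'$ of the opposite color. Then
\[
t'\le u'_c(R')\ \Rightarrow\ t\le u_c(R)
\qquad\text{and}\qquad
t'<-l'_c(R')\ \Rightarrow\ t<-l_c(R).
\]
\end{enumerate}

Conditions (W1)--(W3) are regular. For (W4), we use a track of centers for each color and target. For (W5), we use two tracks for each color and counter, which collect the positions of that color with $t'\le u'_c$ and with $t'<-l'_c$, respectively. Hence $\Phi_\cC$ is a specification, and it is computable from $\cC$.

\begin{theorem}\label{thm:weak}
Let $S$ be weakly periodic. Then $\cC$ halts iff $\Phi_\cC$ has an $S$-solution.
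\end{theorem}

\begin{proof}
For the left-to-right direction, take a halting run with $K$ transitions, and put $B=K+1$. We use one row for each transition, with offsets from $-B$ to $B$. We let $u_c=l_c$ and $u'_c=l'_c$ be the values of counter $c$ before and after the transition. The first center is $y_1=B$. For $k\ge2$, the $k$-th center is $y_k=y_{k-1}+z_k$, where $z_k$ is given by \eqref{eq:gap} for $L=y_{k-1}+2B$. Since $z_k>2B$, the rows are disjoint, and (W1)--(W4) hold.

To check (W5), let $y=y_k+t$ lie in row $k$, and suppose that it sees a position $x$ of an earlier row. We have $y-x=z_k+(y_{k-1}+t-x)$, and the term in parentheses is at most $L$. By the choice of $z_k$, this term is not positive, that is, $x\ge y_{k-1}+t$. So $x$ lies in row $k-1$, at an offset $t'\ge t$. The primed numbers of row $k-1$ equal the unprimed numbers of row $k$, and both implications follow.

For the right-to-left direction, fix an $S$-solution. Call a row \emph{good} if $\cC$ can reach a configuration $(q,\kappa_1,\kappa_2)$ such that $q$ is the source of the row and $l_c\le\kappa_c\le u_c$ for $c=1,2$. The transition of the row is enabled in such a configuration. Indeed, for $\zero_c$ we have $\kappa_c\le u_c=0$, and for $\dec_c$ we have $\kappa_c\ge l_c=l'_c+1\ge1$. After the transition, counter $c$ lies between $l'_c$ and $u'_c$. By (W3), it is therefore enough to prove that all rows are good.

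The first row is good. Let $R$ be a later row, and let $R'$ be given by (W4). The row $R'$ precedes $R$, so it is good by induction. The distance between the two centers belongs to $T$. Hence, whenever $t$ is an offset of both rows, the position at offset $t$ in $R$ sees the position at offset $t$ in $R'$. If $u_c(R)<u'_c(R')$, then $t=u_c(R)+1$ is an offset of both rows by (W1), and it violates the first implication of (W5). If $l_c(R)>l'_c(R')$, then $t=-l'_c(R')-1$ is an offset of both rows, and it violates the second one. Thus $l_c(R)\le l'_c(R')$ and $u'_c(R')\le u_c(R)$, and the configuration reached by the transition of $R'$ shows that $R$ is good.
\end{proof}

\section{Undecidability for strongly aperiodic sets}\label{sec:strong}

We now turn to the main case. If $S$ is strongly aperiodic, then both $S$ and its complement have bounded gaps, so every mark keeps contributing to both shadows, however old it is. We first find arbitrarily many places that all see one another through the same factor of $s$. We then show that a specification can enforce this arrangement, and finally we use it to count.

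\subsection{Simultaneous returns and levels}

A sequence $\xi:\bbN\to\{0,1\}$ is \emph{uniformly recurrent} if each of its factors occurs in all of its sufficiently long factors. The Auslander--Ellis theorem states that, for a continuous map of a compact metric space to itself, every point is proximal to a uniformly recurrent point~\cite[Theorem~8.7]{Fur81}. For the shift on $\{0,1\}^{\bbN}$, it reads as follows.

\begin{theorem}[Auslander--Ellis]
For every $s:\bbN\to\{0,1\}$, there is a uniformly recurrent $\xi:\bbN\to\{0,1\}$ such that $s$ and $\xi$ agree on arbitrarily long intervals of $\bbN$.
\end{theorem}

We fix such a $\xi$ for our sequence $s$. It is only used to prove that solutions exist, and it need not be computable. The next lemma is Furstenberg's argument that central sets contain IP sets~\cite[Chapter~8]{Fur81}, in the form that we need.

\begin{lemma}\label{lem:returns}
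For every $B$, there are numbers $0=e_0<e_1<e_2<\cdots$ such that $e_{j+1}-e_j>B$ for all $j$, and
\[
s(e_j-e_i+t)=\xi(t)\qquad\text{for all } i<j \text{ and } 0\le t\le B .
\]
\end{lemma}

\begin{proof}
For every $L$, there is $z>L$ with $s(z+t)=\xi(z+t)=\xi(t)$ for all $0\le t\le L$. To find it, take a long interval on which $s$ and $\xi$ agree, and discard its elements up to $L$. If the interval is long enough, what remains contains an occurrence of $\xi[0..L]$.

We define the $e_j$ inductively, maintaining that $\xi(e_j-e_i+t)=\xi(t)$ for $i\le j$ and $0\le t\le B$. Given $e_j$, take $z$ as above for $L=e_j+B$, and put $e_{j+1}=e_j+z$. For $i\le j$ and $0\le t\le B$, we have $e_{j+1}-e_i+t=z+(e_j-e_i+t)$, with $0\le e_j-e_i+t\le L$. At this argument, both $s$ and $\xi$ take the value $\xi(e_j-e_i+t)=\xi(t)$.
\end{proof}

Our registers will range over the following set of numbers.

\begin{definition}\label{def:levels}
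Let $w=w(0)\cdots w(\ell)$ be a binary word, and let $0\le d\le\ell$. For $d\le t\le\ell$, let $\lambda(t)$ be the least $j\in\{0,\dots,d\}$ such that $w(t-j)\ne w(d-j)$, or $\infty$ if there is none. The finite values of $\lambda$ are the \emph{levels} of $(w,d)$.
\end{definition}

In other words, we read $w$ backwards from $t$ and from $d$, and we record when the two readings first differ.

\begin{lemma}\label{lem:levels}
Let $S$ be strongly aperiodic. For every $K$, there are $d<\ell<n$ such that:
\begin{enumerate}
\item[(i)] $(\xi[0..\ell],d)$ has at least $K+1$ levels;
\item[(ii)] $\xi[n..n+\ell]=\xi[0..\ell]$;
\item[(iii)] the words $\xi[t..t+n]$, for $0\le t\le\ell$, are pairwise distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:returns}, every factor of $\xi$ is a factor of $s$. So, for each $m\ge1$, the factors of $\xi$ of period $m$ have bounded length.

Call a word $u$ \emph{left special} if both $0u$ and $1u$ are factors of $\xi$. We claim that every non-empty factor $v$ of $\xi$ is a suffix of a left special word. Suppose that it is not. Take two occurrences of $v$, at a distance $m\ge1$. The factor that spans them occurs infinitely often, so $v$ starts at both $i$ and $i+m$ for arbitrarily large $i$. Extend these two occurrences to the left, one letter at a time. No word that ends with $v$ is left special, so the two extensions remain equal. Hence $\xi(x)=\xi(x+m)$ for all $x\le i$. Since $i$ is arbitrarily large, this is a contradiction, and the claim follows.

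Every factor occurs infinitely often, and so it can be extended by a letter on the left. By the claim, there are therefore left special words $u_0,\dots,u_K$, each a proper suffix of the next. Choose $d\ge|u_K|$ such that an occurrence of $u_K$ ends at $d$. For each $i$, the occurrence of $u_i$ that ends at $d$ is preceded by the letter $\xi(d-|u_i|)$. Choose an occurrence of $u_i$ that is preceded by the other letter and ends at some $t_i>d$, and put $\ell=\max_i t_i$. Then $\lambda(t_i)=|u_i|$ for each $i$, which proves (i).

Condition (ii) holds for infinitely many $n$. If (iii) fails for $t<t'\le\ell$, then $\xi[t..t'+n]$ has period $t'-t\le\ell$ and length greater than $n$. This is impossible when $n$ is large enough.
\end{proof}

\subsection{Frames}

Given two tracks $P$ and $Z$, think of $Z$ as a pattern of bits written on $P$. The positions that disagree with this pattern form the track
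\begin{align*}
\Mis(P,Z)&=\sh0(P\cap Z)\cup\sh1(P\setminus Z)\\
&=\{y : s(y-x)\ne Z(x)\text{ for some }x\in P\text{ with }x\le y\}.
\end{align*}

\begin{definition}\label{def:frame}
A \emph{frame} is a segment with tracks that satisfy the following conditions.
\begin{enumerate}
\item[(F1)] There is a \emph{header} $\Hd=\{0,\dots,n\}$, with $n\ge1$. It is followed by disjoint \emph{blocks}
\[
W_0<R_0<W_1<R_1<\dots<W_K<R_K \qquad(K\ge1),
\]
each made of consecutive positions, one of which is its \emph{pivot}. The \emph{write block} $W_k$ and the \emph{read block} $R_k$ form \emph{round} $k$. The \emph{front} of a block goes from its first position to its pivot, and the \emph{back} goes from its pivot to its last position, endpoints included.
\item[(F2)] Every position $y$ of a block satisfies $s(y)=s(y-n)$.
\item[(F3)] There are tracks $U_1,U_2,U_3\subseteq\Hd$, and we say that $y$ \emph{matches} $U_h$ if $y\notin\Mis(\Hd,U_h)$. In every block, the first position matches $U_1$, the pivot is the least position of the block that matches $U_2$, and the last position is the least position of the block that matches $U_3$.
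\item[(F4)] Let $O$ consist of $n$ and of the first positions of the write blocks. No position of a read block belongs to $\sh0O\cap\sh1O$.
\item[(F5)] Let $\Fr$ be the union of the fronts of the write blocks. There is a track $Z\subseteq\Fr$ such that no pivot of a read block belongs to $\Mis(\Fr,Z)$.
\end{enumerate}
\end{definition}

The tracks $U_1,U_2,U_3,Z$ are part of the frame. Condition (F2) says that the $1$-shadows of $\{0\}$ and $\{n\}$ agree on all blocks. Thus being a frame is expressed by a single specification, which does not depend on $n$, $K$, or $S$.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\draw (0,0)--(13.2,0);
\draw (0,0) rectangle (1.8,0.3);
\node[below] at (0.9,0) {$\Hd$};
\foreach \x/\lab in {2.5/0,8.4/k}{
  \fill[black!20] (\x,0) rectangle (\x+0.7,0.3);
  \draw (\x,0) rectangle (\x+1.6,0.3);
  \draw (\x+0.7,0)--(\x+0.7,0.3);
  \node[below] at (\x+0.8,0) {$W_{\lab}$};
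}
\foreach \x/\lab in {4.8/0,11.2/k}{
  \fill[black!45] (\x+0.7,0) rectangle (\x+1.6,0.3);
  \draw (\x,0) rectangle (\x+1.6,0.3);
  \draw (\x+0.7,0)--(\x+0.7,0.3);
  \node[below] at (\x+0.8,0) {$R_{\lab}$};
}
\node at (7.4,0.2) {$\cdots$};
\draw[->] (12.4,0.35) to[bend right=25] (8.75,0.35);
\draw[->] (12.4,0.35) to[bend right=28] (2.85,0.35);
\end{tikzpicture}
\caption{A frame. A position in the back of a read block (dark) has the same view of the fronts of all earlier write blocks (light).}
\label{fig:frame}
\end{figure}

The point of the definition is that the values of $s$ between a front and a later back always form the same matrix (see Figure~\ref{fig:frame}). From now on, offsets are measured from the first position of a block, and $a_k$ and $b_k$ denote the first positions of $W_k$ and $R_k$.

\begin{lemma}\label{lem:rigid}
In every frame, there are numbers $d\le\ell$ and a word $w=w(0)\cdots w(\ell)$ such that:
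\begin{enumerate}
\item[(i)] every block has its pivot at offset $d$ and its last position at offset $\ell$, and, if it starts at $a$, then $s(a+t-n)=w(t)$ for $0\le t\le\ell$;
\item[(ii)] $s\bigl((b_k+t)-(a_i+j)\bigr)=w(t-j)$ for $i\le k$ and $0\le j\le d\le t\le\ell$;
\item[(iii)] $Z(a_i+j)=w(d-j)$ for all $i$ and $0\le j\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define an infinite sequence $\omega$ by $\omega(i)=U_1(n-i)$ for $0\le i\le n$, and $\omega(i)=\omega(i-n)$ for $i>n$. Consider a block $\{a,\dots,a+\ell'\}$. Since $a$ matches $U_1$, we have $s(a-n+i)=\omega(i)$ for $0\le i\le n$. By (F2) and induction on $i$, the same equality holds for $n<i\le n+\ell'$. Therefore, for $0\le t\le\ell'$, the position $a+t$ matches $U_h$ iff
\[
\omega(n+t-x)=U_h(x)\qquad\text{for all }0\le x\le n .
\]
This condition on $t$ does not depend on the block. By (F3), the offsets of the pivot and of the last position are the least natural numbers that satisfy it for $h=2$ and $h=3$, respectively. Call them $d$ and $\ell$, and put $w=\omega[0..\ell]$. This proves (i).

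Let $i\le k$ and $0\le t'\le\ell$. Both $n$ and $a_i$ belong to $O$ and precede $R_k$. By (F4) and (i), $s(b_k+t'-a_i)=s(b_k+t'-n)=w(t')$. Taking $t'=t-j$, we get (ii). Finally, (F5) at the pivot of $R_i$ gives $Z(a_i+j)=s((b_i+d)-(a_i+j))$, which equals $w(d-j)$ by (ii).
\end{proof}

The \emph{levels of a frame} are the levels of $(w,d)$. We now show that there can be as many of them as we like.

\begin{lemma}\label{lem:exists}
Let $S$ be strongly aperiodic. For every $K\ge1$, there is a frame with rounds $0,\dots,K$ and at least $K+1$ levels.
\end{lemma}

\begin{proof}
Take $d,\ell,n$ from Lemma~\ref{lem:levels}, and then $e_0,e_1,\dots$ from Lemma~\ref{lem:returns}, with $B=n+\ell$. The header is $\{0,\dots,n\}$. The blocks start at $n+e_1,\dots,n+e_{2K+2}$, and each has its pivot at offset $d$ and its last position at offset $\ell$. The segment ends with the last block. Since $e_{j+1}-e_j>\ell$, condition (F1) holds.

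Let $a=n+e_j$, with $j\ge1$, be the start of a block. By Lemma~\ref{lem:returns} with $i=0$,
\begin{equation}\label{eq:view}
s(a+t-x)=\xi(n+t-x)\qquad\text{for }0\le t\le\ell\text{ and }0\le x\le n .
\end{equation}
Taking $x=0$ and $x=n$, we obtain (F2) from Lemma~\ref{lem:levels}(ii). For $0\le x\le n$, put
\[
U_1(x)=\xi(n-x),\qquad U_2(x)=\xi(n+d-x),\qquad U_3(x)=\xi(n+\ell-x).
\]
By \eqref{eq:view} and Lemma~\ref{lem:levels}(iii), these tracks are matched in a block exactly at the offsets $0$, $d$, and $\ell$, respectively. This gives (F3).

Let $y=n+e_j+t$, with $0\le t\le\ell$, lie in a read block. Every $x\in O$ with $x\le y$ has the form $n+e_i$ with $i<j$. So $s(y-x)=\xi(t)$ for all such $x$, and (F4) holds. Next, put $Z(a_i+j)=\xi(d-j)$ for all $i$ and $0\le j\le d$. For $i\le k$, Lemma~\ref{lem:returns} gives $s((b_k+d)-(a_i+j))=\xi(d-j)$, and (F5) holds.

By \eqref{eq:view} with $x=n$, the word $w$ of this frame is $\xi[0..\ell]$. The number of levels is then given by Lemma~\ref{lem:levels}(i).
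\end{proof}

\subsection{Counting with levels}

Fix a frame, with $w,d,\ell$ as in Lemma~\ref{lem:rigid} and $\lambda$ as in Definition~\ref{def:levels}.

\begin{definition}
A \emph{gauge} is a track $P\subseteq\Fr$ that meets each write block $W_i$ in a possibly empty initial part $\{a_i+j : 0\le j<g_i\}$. We call $g_i$ its \emph{size} in $W_i$. Its \emph{height} in round $k$ is $h_k(P)=\max_{i\le k}g_i$. Its \emph{rank} $\rho_k(P)$ is the number of levels smaller than $h_k(P)$. For two gauges, we write $P\approx_kP'$ if $\Mis(P,Z)$ and $\Mis(P',Z)$ agree on the back of $R_k$.
\end{definition}

A specification can test $P\approx_k P'$ by inspecting shadows within $R_k$. The next lemma shows that this test compares ranks exactly, whatever has been written in earlier rounds.

\begin{lemma}\label{lem:rank}
For all gauges $P,P'$ and every round $k$, we have $P\approx_kP'$ iff $\rho_k(P)=\rho_k(P')$.
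\end{lemma}

\begin{proof}
Let $d\le t\le\ell$. The elements of $P$ that precede $b_k+t$ are the positions $a_i+j$ with $i\le k$ and $j<g_i$. By Lemma~\ref{lem:rigid}(ii) and (iii),
\[
b_k+t\in\Mis(P,Z)\iff w(t-j)\ne w(d-j)\text{ for some }j<h_k(P)\iff\lambda(t)<h_k(P).
\]
The same holds for $P'$. Hence $P\approx_kP'$ iff the levels smaller than $h_k(P)$ are exactly the levels smaller than $h_k(P')$. One of these two finite sets contains the other, so they are equal iff they have the same size.
\end{proof}

Ranks never decrease. We therefore use the folklore representation of a counter as the number of its increments minus the number of its decrements. Call $\inc_1,\dec_1,\inc_2,\dec_2$ the four \emph{registers}. Each register is kept in two copies, which are written in alternate rounds, so that a read block has access to both its old and its new value. Given a machine $\cC$, the specification $\Psi_\cC$ states that the segment is a frame, and that the following conditions hold.

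\begin{enumerate}
\item[(C1)] The rounds $1,\dots,K$ are labeled with transitions that form a path from $\qin$ to $\qfin$.
\item[(C2)] For each register $\gamma$ and each $\epsilon\in\{0,1\}$, there are two gauges $P^\epsilon_\gamma$ and $\widehat P^\epsilon_\gamma$. If $k\not\equiv\epsilon\pmod 2$, both have size $0$ in $W_k$. If $k\equiv\epsilon\pmod 2$, the size of $\widehat P^\epsilon_\gamma$ in $W_k$ is that of $P^\epsilon_\gamma$ plus one.
\item[(C3)] $P^0_{\inc_c}\approx_0P^0_{\dec_c}$ for $c=1,2$.
\item[(C4)] Let $k\ge1$ be a round with operation $\mathit{op}$, and put $\epsilon=k\bmod2$ and $\bar\epsilon=1-\epsilon$. Then:
\begin{enumerate}
\item[(a)] $P^\epsilon_\gamma\approx_kP^{\bar\epsilon}_\gamma$ for each register $\gamma\ne\mathit{op}$;
\item[(b)] if $\mathit{op}$ is a register $\gamma$, then $P^\epsilon_\gamma\approx_k\widehat P^{\bar\epsilon}_\gamma$ and $P^\epsilon_\gamma\not\approx_kP^{\bar\epsilon}_\gamma$;
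\item[(c)] $P^{\bar\epsilon}_{\inc_c}\approx_kP^{\bar\epsilon}_{\dec_c}$ holds if $\mathit{op}=\zero_c$, and it fails if $\mathit{op}=\dec_c$.
\end{enumerate}
\end{enumerate}

Only sixteen gauges occur here, and each test concerns their shadows within one read block. So $\Psi_\cC$ is a specification. It is computable from $\cC$, and it does not depend on $S$.

\begin{theorem}\label{thm:strong}
Let $S$ be strongly aperiodic. Then $\cC$ halts iff $\Psi_\cC$ has an $S$-solution.
\end{theorem}

\begin{proof}
In any frame with gauges that satisfy (C2), define the \emph{value} of a register $\gamma$ in round $k$ as $v_k(\gamma)=\rho_k(P_\gamma^{k\bmod 2})$. Let $k\ge1$, and let $\epsilon,\bar\epsilon$ be as in (C4). The gauges with index $\bar\epsilon$ are written in round $k-1$ and not in round $k$. Hence
\begin{equation}\label{eq:old}
h_k(P^{\bar\epsilon}_\gamma)=h_{k-1}(P^{\bar\epsilon}_\gamma),\qquad
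\rho_k(P^{\bar\epsilon}_\gamma)=v_{k-1}(\gamma),\qquad
h_k(\widehat P^{\bar\epsilon}_\gamma)=h_k(P^{\bar\epsilon}_\gamma)+1 .
\end{equation}
In particular, $\rho_k(\widehat P^{\bar\epsilon}_\gamma)$ equals $v_{k-1}(\gamma)+1$ if $h_{k-1}(P^{\bar\epsilon}_\gamma)$ is a level, and it equals $v_{k-1}(\gamma)$ otherwise.

For the left-to-right direction, take a halting run with $K$ transitions. Take the frame given by Lemma~\ref{lem:exists}, and let $\lambda_0<\dots<\lambda_K$ be its $K+1$ smallest levels. Label the rounds $1,\dots,K$ with the transitions of the run. For $0\le k\le K$, let $f_k(\gamma)\le K$ be the number of occurrences of the operation $\gamma$ among the first $k$ transitions. In $W_k$, give $P_\gamma^{k\bmod2}$ the size $\lambda_{f_k(\gamma)}$, and let the other sizes be determined by (C2). All these sizes are at most $d+1$, so they fit in the front. Since $f_k(\gamma)$ is non-decreasing in $k$, the height $h_k(P_\gamma^{k\bmod2})$ is the level $\lambda_{f_k(\gamma)}$, and $v_k(\gamma)=f_k(\gamma)$. Thus, in a round $k\ge1$, the gauges $P^\epsilon_\gamma$, $P^{\bar\epsilon}_\gamma$, and $\widehat P^{\bar\epsilon}_\gamma$ have ranks $f_k(\gamma)$, $f_{k-1}(\gamma)$, and $f_{k-1}(\gamma)+1$. The value of counter $c$ before the $k$-th transition is $f_{k-1}(\inc_c)-f_{k-1}(\dec_c)$. Conditions (C3) and (C4) now follow from Lemma~\ref{lem:rank}.

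For the right-to-left direction, fix an $S$-solution, and put $\kappa_c(k)=v_k(\inc_c)-v_k(\dec_c)$. We interpret the conditions by means of Lemma~\ref{lem:rank} and \eqref{eq:old}. By (C3), $\kappa_c(0)=0$. Let $k\ge1$. By (C4a), $v_k(\gamma)=v_{k-1}(\gamma)$ for each $\gamma\ne\mathit{op}$. If $\mathit{op}=\gamma$, then (C4b) says that $v_k(\gamma)$ equals $\rho_k(\widehat P^{\bar\epsilon}_\gamma)$ and differs from $v_{k-1}(\gamma)$, so $v_k(\gamma)=v_{k-1}(\gamma)+1$. Hence $\kappa_1$ and $\kappa_2$ change exactly as $\mathit{op}$ prescribes. By (C4c), $\kappa_c(k-1)=0$ if $\mathit{op}=\zero_c$, and $\kappa_c(k-1)\ne0$ if $\mathit{op}=\dec_c$. By induction on $k$, the numbers $\kappa_c(k)$ are non-negative and every transition is enabled. By (C1), we have a halting run of $\cC$.
\end{proof}

\section{The dichotomy}\label{sec:dich}

We can now classify all length constraints.

\begin{theorem}\label{thm:main}
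Let $S\subseteq\bbN$, and consider satisfiability over finite linear orders, over the naturals, or over the integers.
\begin{enumerate}
\item If $S$ is ultimately periodic, then satisfiability of MPNL$[S]$ is EXPSPACE-complete.
\item Otherwise, satisfiability of MPNL$[S]$ is $\Sigma^0_1$-hard under many-one reductions, and this already holds for its fragment UTL$[S]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item is Theorem~\ref{thm:periodic}. A set that is not ultimately periodic is either weakly periodic or strongly aperiodic. In the former case, we use Theorem~\ref{thm:weak}, where the reduction depends on $S$ only through the three constants $m,r,b$. In the latter case, we use Theorem~\ref{thm:strong}. In both cases, Proposition~\ref{prop:spec} turns the specification into a UTL$[S]$ formula that is satisfiable iff the given machine halts.
\end{proof}

In the second case, the valid formulae are not recursively enumerable, so the logic has no recursive axiomatization. If, in addition, $S$ is recursive, then finite models can be enumerated and checked, and finite satisfiability is $\Sigma^0_1$-complete. The theorem also settles extensions of MPNL by finitely many sets at once. Such an extension is undecidable if one of the sets is not ultimately periodic, and otherwise it reduces to MPNL by Lemma~\ref{lem:mod}.

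Finally, we restate the dichotomy in first-order terms. The binary relations on $\bbZ$ that are invariant under translations are those of the form $y-x\in\Delta$, for $\Delta\subseteq\bbZ$. Let $\mathrm{FO}^2[<,+1,\Delta]$ be two-variable first-order logic with equality, the order, the successor relation, the relation $y-x\in\Delta$, and any number of uninterpreted unary and binary predicates.

\begin{corollary}
Over each of the three classes, satisfiability of $\mathrm{FO}^2[<,+1,\Delta]$ is decidable iff both $\Delta\cap\bbN$ and $(-\Delta)\cap\bbN$ are ultimately periodic. The same holds when the uninterpreted predicates are all unary, that is, on words.
\end{corollary}

\begin{proof}
Suppose that one of the two sets, call it $S$, is not ultimately periodic. For $x\le y$, the condition $y-x\in S$ is an atomic formula, possibly with its arguments exchanged. The standard translation of unary temporal logic (see~\cite{EVW02}) then maps UTL$[S]$ into $\mathrm{FO}^2[<,+1,\Delta]$, using unary predicates only, and Theorem~\ref{thm:main} applies.

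Suppose now that both sets are ultimately periodic. We follow the correspondence between neighborhood logics and two-variable logics~\cite{BGMS09,BDGMS13}. With fresh predicates, a sentence can be put in Scott normal form $\forall x\forall y\,\chi_0\wedge\bigwedge_{i\ge1}\forall x\exists y\,\chi_i$, with all $\chi_i$ quantifier-free, without changing the domains over which it is satisfiable (see~\cite{GKV97}). Store unary predicates on point-intervals. Store a binary predicate $E$ as two propositions, which record $E(x,y)$ and $E(y,x)$ on $[x,y]$ and are required to agree on point-intervals. Then, for each quantifier-free $\chi$, there are MPNL formulae with modular constraints, $\chi^{\to}$ and $\chi^{\leftarrow}$, that hold on $[x,y]$ iff $\chi(x,y)$ and $\chi(y,x)$ hold, respectively. The sentence becomes
\[
[G](\chi_0^{\to}\wedge\chi_0^{\leftarrow})\wedge\bigwedge_{i\ge1}[G]\bigl(\pi\to(\dr\chi_i^{\to}\vee\dl\chi_i^{\leftarrow})\bigr),
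\]
and Lemma~\ref{lem:mod} and Theorem~\ref{thm:mpnl} apply.
\end{proof}

Two questions remain open. Our reductions use intervals of length one, and we do not know whether the dichotomy holds for PNL with $\len S$ alone. Moreover, they only simulate finite runs, so they do not determine the exact degree of undecidability over the naturals and the integers.

\end{document}
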